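\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{cond}{Condition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\hat}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rb}{\overline{r}}
\newcommand{\df}{\overline{\delta}_f}
\newcommand{\mFT}{\hat m_{\mathrm{FT}}}
\DeclareMathOperator{\trun}{trun}
\DeclareMathOperator{\dist}{dist}

\title{\bf A Short Proof of the Optimal Rate for\\ SMART Fine-tuning Factor Augmented Neural Lasso}
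\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chai, Fan, Gao and Yin showed that a factor augmented neural Lasso, fine-tuned with a pre-trained model as an extra input, attains a rate that separates the complexity of the source model from that of the residual. We give a short, self-contained proof of their theorem. After rounding, the clipped-$L_1$ penalty pays for the number of fits available on a doubled sample. One exponential moment then controls the in-sample and out-of-sample errors together, with no chaining, peeling or separate comparison of norms. The network approximation bound, which the original proof imports, follows from an explicit formula that stores $S^2$ numbers in a network of width $O(S)$. The argument applies to the estimator with an unconstrained selection matrix and holds at every confidence level.
\end{abstract}

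\section{Introduction}

A model trained on a large source sample can be reused on a small target sample by giving its prediction to the target learner as one more covariate. \citet{CFGY} study this device for factor augmented neural networks with variable selection and call the estimator SMART-FAN-Lasso. Their main result, Theorem 3 of that paper, shows that the source regression function is paid for at the pooled sample size, and only the residual function at the target sample size.

The existing proof is long once its imports are counted. It uses a parameter perturbation lemma, a sup-norm covering bound, a uniform comparison of empirical and population norms, and a chaining bound for a penalized multiplier process. The last three come from \citet[Lemmas 7, 9 and 10]{FG}, as does the approximation theorem for networks of bounded depth (their Theorem 4). We replace the four statistical lemmas by one count and one exponential moment, and we prove the approximation theorem directly. No result of either paper is used.

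\subsection{Problem Formulation}

For each domain $*\in\{P,Q\}$ (source and target) we observe $n^*\ge3$ independent copies of $(x^*,y^*)\in\R^p\times\R$, where
\[
x^*=B^*f^*+u^*,\qquad y^*=g^*(f^*,u^*_{\cJ^*})+\epsilon^*,\qquad \EE[\epsilon^*\mid f^*,u^*]=0 .
\]
The two samples are independent. The factors $f^*\in\R^r$ and the idiosyncratic components $u^*\in\R^p$ are latent, and the loadings $B^*$ and the sets $\cJ^*\subset[p]$ are unknown. The excess risk of a predictor $m$ is
\[
\cE^*(m)=\EE|m(x^*)-g^*(f^*,u^*_{\cJ^*})|^2,
\]
and $\hat\cE^*(m)$ is the corresponding average over the sample.

\subsection{Preview of Main Results}

Put $\rho(n,\gamma)=(\log n/n)^{2\gamma/(2\gamma+1)}$. For strong factors, Theorem~\ref{thm:rate} gives the rate
\[
\rho(n^P+n^Q,\gamma^P)+\rho(n^Q,\gamma)+\frac{\log p}{n^Q}+\frac1p,
\]
where $\gamma^P$ and $\gamma$ measure the smoothness of the source and residual functions. Three observations shorten the proof.
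\begin{enumerate}
\item \textbf{The penalty pays for a count.} On $2n$ points and to accuracy $O(1/n)$, each selection weight above the clipping threshold multiplies the number of fits by a polynomial in $p$ and $n$. The size of the weight plays no role.
\item \textbf{Each fit has exponential moment at most one.} This is an inequality in two real variables. Summing it over the fits treats the noise, both norms and all sparsity levels at once.
\item \textbf{Folding stores a table.} If an interval is folded $S$ times, its $S$ blocks can share the same $S$ units. The resulting formula is exact everywhere, so the approximation has no exceptional region to repair.
\end{enumerate}
The first observation also removes a restriction. The lemmas of \citet{CFGY} concern selection matrices with bounded entries, while their estimator minimizes over all matrices. Remarks~\ref{rem:conf} and~\ref{rem:source} compare our statement with theirs in detail. Their factor transfer theorem and their lower bound are separate results, which we do not revisit.

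\subsection{Related Works}

\textbf{Factor Augmented Networks and Fine-Tuning.}
Diversified projections are due to \citet{FL}, and the one-sample estimator to \citet{FG}. \citet{OK} analyze the clipped-$L_1$ penalty for network weights, and \citet{Ren} study two-stage network estimators with offset functions. From \citet{FG} and \citet{CFGY} we keep the first layer that reconstructs the latent variables. From the latter we also keep the idea of conditioning on the source sample and changing measure.

\textbf{Complexity Regularization.}
Reading a penalty as a code length goes back to \citet{Bar}. The closest precedent for our argument is the method of variable-complexity covers of \citet{HCB} and \citet{KB}; see \citet{LN} for empirical covers. The doubled sample is that of \citet{VC}, and counting real-valued functions through thresholds is standard \citep{Pol}. A negative quadratic term replaces localization, as in \citet{LRS}. Our contribution is to show that these elementary tools suffice for this estimator.

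\textbf{Approximation by ReLU Networks.}
Local Taylor expansions and sawtooth squaring come from \citet{Yar}, with wide versions in \citet{Lu}. That width $S$ can store $S^2$ values is known from \citet{SYZ} and \citet{Dau}. \citet{Nag} simplifies these components and obtains sharper rates by a more elaborate construction. The statement of our Lemma~\ref{lem:approx} is that of \citet[Theorem 4]{FG}; we only shorten its proof.

\subsection{Notation and preliminaries}

We write $\lesssim$ and $O(\cdot)$ for bounds up to factors that depend only on the constants in the hypotheses. The norm $\|\cdot\|_{\max}$ is the largest absolute entry, $\sigma(v)=v\vee0$, and $\trun_M$ clips each coordinate to $[-M,M]$.

\textbf{ReLU Neural Networks.}
The class $\cG(d,L,N,M,T)$ consists of the fully connected ReLU networks with $d$ inputs, $L$ hidden layers of width $N$, and one output clipped to $[-M,M]$. All weights, including biases, lie in $[-T,T]$.

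\textbf{H\"older Smoothness.}
Let $1\le\beta<\infty$ and $k=\lceil\beta\rceil-1$. A function is $(\beta,c)$-smooth if its derivatives of order $k$ are $(\beta-k)$-H\"older with constant $c$, and its derivatives of order at most $k$ at the origin are bounded by $c$. The second clause is the usual normalization and only records what the constants depend on. The $(\infty,c)$-smooth functions are the affine ones with coefficients bounded by $c$.

\textbf{Two Textbook Facts.}
First, a centered variable $\xi$ with sub-Gaussian tails satisfies $\EE e^{w\xi}\le e^{Cw^2}$ for all real $w$, where $C$ depends only on the tail constant \citep[Proposition 2.5.2]{Ver}. Second, $J$ hyperplanes cut $\R^k$ into at most $\sum_{i\le k}\binom Ji\le(J+1)^k$ open cells \citep{Buck}. Hence $J$ weak affine inequalities in $k$ unknowns have at most $(J+1)^k$ truth patterns, since after a slight relaxation each pattern occurs on an open cell.

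\section{Model}

\subsection{Hierarchical decomposition of regression functions}

\begin{definition}[Hierarchical composition model; \citealp{KL}]
Let $\cP\subset[1,\infty]\times\mathbb N^+$ be finite. The class $\cH(d,0,\cP,c)$ consists of the coordinate maps on $\R^d$. The class $\cH(d,l,\cP,c)$ consists of the functions $\phi(F_1,\dots,F_q)$ with $F_i\in\cH(d,l-1,\cP,c)$ and $\phi$ a $(\beta,c)$-smooth function, for some $(\beta,q)\in\cP$. The effective smoothness is $\gamma(\cP)=\min_{(\beta,q)\in\cP}\beta/q$.
\end{definition}

When $\gamma(\cP)=\infty$, exponents involving it are read as limits.

\subsection{Source model transferability}

\begin{assumption}[Residual tuning]\label{ass:transfer}
With $s^P:\R^p\to\R$ denoting the source model, $\cJ^Q=\cJ\cup\cJ^P$ and
\[
g^Q(f^Q,u^Q_{\cJ^Q})=h\bigl(f^Q,u^Q_\cJ,s^P(x^Q)\bigr).
\]
Moreover, $g^P\in\cH(r+|\cJ^P|,l^P,\cP^P,c)$ and $h\in\cH(r+|\cJ|+1,l,\cP,c)$.
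\end{assumption}

Write $\gamma^P=\gamma(\cP^P)$, $\gamma=\gamma(\cP)$ and $\delta_0=\cE^P(s^P)$. \citet{CFGY} identify $s^P(x^P)$ with $g^P(f^P,u^P_{\cJ^P})$, so in their setting $\delta_0=0$. We carry $\delta_0$ along because it costs nothing and allows the identification to be approximate.

\section{Methodology}

\subsection{Diversified projection matrix for factor estimation}

Each domain has a matrix $W^*\in\R^{p\times\rb}$ with $\rb\ge r$ and $\|W^*\|_{\max}\le c$. These matrices are independent of the regression samples, so we treat them as fixed. Let $\nu^*>0$ be the smallest singular value of $H^*=p^{-1}(W^*)^\top B^*$, with $\nu^*=1$ if $r=0$.

\subsection{Fine-tuning nonparametric variable selection}

Both stages use the same procedure, which we describe without superscripts. Given a feature $s:\R^p\to[-M,M]$, set
\[
m_\theta(x)=G\bigl(p^{-1}W^\top x,\ \trun_M(\Theta^\top x),\ s(x)\bigr),\qquad
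\theta=(G,\Theta)\in\cG(\rb+N+1,L,N,M,T)\times\R^{p\times N}.
\]
The fit is $\hat m=m_{\hat\theta}$, where $\hat\theta$ minimizes
\begin{equation}\label{eq:est}
\frac1n\sum_{i=1}^n\{y_i-m_\theta(x_i)\}^2+\lambda\Psi(\Theta),\qquad
\Psi(\Theta)=\sum_{j,k}\Bigl(\frac{|\Theta_{jk}|}{\tau}\wedge1\Bigr).
\end{equation}
The source stage applies \eqref{eq:est} to the source sample with $s=0$ and returns $\hat s$. The target stage applies it to the target sample with $s=\hat s$ and returns the SMART-FAN-Lasso estimator $\mFT$. Each stage has its own $L,N,T,\lambda$.

\section{Theory for regression fine-tuning}

\subsection{Oracle-type upper bound}

The following conditions are implied by Assumptions 3, 4, 6 and 7 of \citet{CFGY}.

\begin{assumption}[Regularity]\label{ass:reg}
There are constants $b,c$ such that, in both domains:
\begin{enumerate}
\item $\|B\|_{\max}\le c$, the coordinates of $f$ and $u$ lie in $[-b,b]$, and $\EE ff^\top=I_r$;
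\item $\sum_{j,k}|\EE u_ju_k|\le cp$;
\item $\mathbb P(|\epsilon|\ge t\mid x)\le2e^{-t^2/c}$ for all $t>0$.
\end{enumerate}
The functions $g^P$ and $h$ are $c$-Lipschitz and bounded by $M$, where $1\le M\le c$. The law of $x^Q$ has density at most $c$ with respect to the law of $x^P$.
\end{assumption}

Consider one stage with a fixed feature $s$, and write $g=\EE[y\mid f,u]$. Let $\cI\subset[p]$ and $d=r+|\cI|+1$, and let $F:\R^d\to[-M,M]$ have Lipschitz constant $O(1)$. Define $\Delta(F)=\delta_a+\delta_s+\delta_f$, where the approximation, stochastic and factor errors are
\begin{gather*}
\delta_a=\min_{G\in\cG(d,L-1,N,M,T)}\ \sup_{[-2b,2b]^{d-1}\times[-M,M]}|G-F|^2,\\
\delta_s=\frac{(N^2L+N\rb)L\log(TNn)}n+\lambda|\cI|,\qquad
\delta_f=\frac{(|\cI|+1)\,r\rb}{p\nu^2}.
\end{gather*}
Put $\Lambda=L\log(TN)+\log(n(N+\rb))$.

\begin{theorem}[Oracle-type bound for one stage]\label{thm:oracle}
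Let Assumptions \ref{ass:transfer} and \ref{ass:reg} hold. Suppose that $L\ge2$, $N\ge2d$ and, for a large enough constant $C_0$,
\begin{equation}\label{eq:tuning}
T\ge C_0(r+1)(1\vee\nu^{-1}),\qquad \lambda\ge C_0\frac{\log p+\Lambda}n,\qquad \tau^{-1}\ge C_0(r+1)pn(TN)^{L+1}.
\end{equation}
Then for every $t>0$, with probability at least $1-e^{-t}$,
\[
\cE(\hat m)+\hat\cE(\hat m)\lesssim\EE|g-F(f,u_\cI,s(x))|^2+\Delta(F)+\frac tn .
\]
\end{theorem}

Of Assumption~\ref{ass:transfer}, the proof uses only that it makes $|g|\le M$ in the target domain. The function $F$ may ignore its last argument. Let $\Delta^P=\Delta(g^P)$ in the source stage and $\Delta^h=\Delta(h)$ in the target stage.

\begin{corollary}[Oracle-type bound for SMART-FAN-Lasso]\label{cor:two}
If the hypotheses of Theorem~\ref{thm:oracle} hold for these two choices, then with probability at least $1-2e^{-t}$,
\[
\cE^Q(\mFT)+\hat\cE^Q(\mFT)\lesssim\Delta^P+\frac t{n^P}+\Delta^h+\frac t{n^Q}+\delta_0 .
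\]
\end{corollary}

When $F=g^Q$ meets the hypotheses, Theorem~\ref{thm:oracle} also gives the bound $\Delta(g^Q)+t/n^Q$. The smaller of the two bounds yields Theorem 2 of \citet{CFGY}, apart from the form of $\delta_f$ and of the lower bounds on $N$ and $T$. We have written these so that they remain valid for $\cI=\emptyset$.

\subsection{Optimal bounds for hierarchical composition models}

Let $\Gamma=\gamma^P$ in the source stage. In the target stage let $\Gamma=\gamma$ if $n^P\ge n^Q$, and $\Gamma=\gamma\wedge\gamma^P$ otherwise. The tuning is that of \citet{CFGY}.

\begin{cond}\label{cond:hyper}
We have $r\le\rb\lesssim r+1$, and each stage, with its own $n$, $\nu$ and $\Gamma$, satisfies:
\begin{enumerate}
\item $c_1\le L\lesssim1$ and $c_1\log(n\vee\nu^{-1})\le\log T\lesssim\log n$;
\item $c_1(n/\log n)^{1/(4\Gamma+2)}\le N\lesssim(n/\log n)^{1/(4\Gamma+2)}$;
\item $c_2\log(pn)/n\le\lambda\lesssim\log(pn)/n$ and $\tau^{-1}\ge pn^{c_2}$.
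\end{enumerate}
Here $c_1$ is a large enough constant, and $c_2$ is large enough given the constants in items 1 and 2.
\end{cond}

Define
\[
\df=\frac{1\wedge r}{p\,(\nu^P\wedge\nu^Q)^2},\qquad
\cR=\rho(n^P+n^Q,\gamma^P)+\rho(n^Q,\gamma)+\frac{\log p}{n^Q}\mathbf 1\{\cJ\ne\emptyset\}+\df .
\]

\begin{theorem}[Optimal rate for SMART-FAN-Lasso]\label{thm:rate}
Let Assumptions \ref{ass:transfer} and \ref{ass:reg} and Condition~\ref{cond:hyper} hold, with $\delta_0=0$ or, more generally, $\delta_0\lesssim\df$. Suppose that $r+|\cJ\cup\cJ^P|\lesssim1$ and $\log p\lesssim(n^P)^{1/(2\gamma^P+1)}$. Then for every $t>0$, with probability at least $1-2e^{-t}$,
\[
\cE^Q(\mFT)+\hat\cE^Q(\mFT)\lesssim\cR+\frac t{n^Q}.
\]
\end{theorem}

\begin{remark}[The confidence level]\label{rem:conf}
Theorem 3 of \citet{CFGY} states the bound $O(K\cR)$ with probability $1-6p^{-K}$, for $K\ge1$ and large samples. The choice $t=K\log p$ gives this whenever $\log p/n^Q\lesssim\cR$. That is automatic if $\cJ\neq\emptyset$, if $n^P\le n^Q$, or if $n^Q$ is large in terms of $p$.

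In the remaining case we retain the term $K\log p/n^Q$. Their proof retains it too, and the statement is false without it. Take $r=0$, $g^P=0$, $h\equiv\pm1$ and standard normal noise. By the Neyman--Pearson lemma, under one of the two signs any estimator has $\cE^Q\ge1$ with probability at least $\Phi(-\sqrt{n^Q})$, where $\Phi$ is the normal distribution function. Now fix a large $n^Q$ and let $p,n^P\to\infty$. Then $\cR$ stays small while $6p^{-K}\to0$.
\end{remark}

\begin{remark}[The source model]\label{rem:source}
A footnote of \citet{CFGY} evaluates $s^P(x)$ by splitting $x$ into $(f,u)$ through least squares on $B^P$. If this splitting is regarded only as an estimate of the latent variables, then $\delta_0\lesssim\EE\|(B^P)^\dagger u^P\|_2^2$, where $\dagger$ denotes the pseudoinverse. This is $O(\df)$ for pervasive loadings, by \eqref{eq:factor} below with $W=B^P$. It is also $O(\df)$ if $\EE u^P(u^P)^\top$ has bounded operator norm, because $\lambda_{\min}((B^P)^\top B^P)\gtrsim p(\nu^P)^2$.

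Under that reading, some control of $\delta_0$ is necessary. In both domains take $r=1$, $k=n^Q$, $p=k+k^2$ and $W=(1,\dots,1)^\top$. Let the first $k$ loadings be $1$ and the rest $k^{-1/2}$. Let $f$ be a random sign, let $u_1=\dots=u_k$ be uniform on $[-1,1]$ and independent of $f$, and let the other $u_j$ vanish. Take $\cJ^P=\{1\}$, $g^P=\phi(f)$ with $\phi$ Lipschitz and $\phi(\pm1)=0$, and a smooth $h$ with $h(f,s)=s$ on the range of $\phi$. Then $g^Q=\phi(f+u_1/2)$, and the source sample says nothing about $\phi$. No estimator beats the rate $k^{-2/3}$ \citep{Sto}, although $\cR=o(k^{-2/3})$ for large $n^P$.
\end{remark}

\appendix
\section*{\LARGE Appendix}

\noindent\textbf{Overview of Appendix.}
Section~\ref{app:main} derives the theorems from two deterministic lemmas. Section~\ref{app:aux} proves those lemmas.

\section{Proofs for the fine-tuning estimator}\label{app:main}

\subsection{Additional technical notations}

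Within one stage, $\|\cdot\|$ and $\|\cdot\|_n$ are the population and empirical $L_2$ norms. Let $D\lesssim N^2L+N\rb$ be the number of weights of $G$. Let $\kappa=b(1+cr)$, so that $\|x\|_\infty\le\kappa$.

The matrix $\Pi=p^{-1}H^\dagger W^\top$ satisfies $\Pi B=I_r$. Each coordinate of $W^\top u$ has second moment at most $c^2\sum_{j,k}|\EE u_ju_k|\le c^3p$. Hence, for $u$ from either domain,
\begin{equation}\label{eq:factor}
\EE\|\Pi u\|_2^2\lesssim\frac{(1\wedge r)\,\rb}{p\nu^2}.
\end{equation}
We estimate $z=(f,u_\cI)$ by $\hat z(x)=(\Pi x,\ x_\cI-B_\cI\Pi x)$, where $B_\cI$ consists of the rows of $B$ indexed by $\cI$. Since $\hat z(x)-z=(\Pi u,-B_\cI\Pi u)$,
\begin{equation}\label{eq:latent}
\EE\|\hat z(x)-z\|_2^2\lesssim\delta_f .
\end{equation}

\subsection{Technical lemmas}

\begin{lemma}[Counting fits]\label{lem:count}
Under the hypotheses of Theorem~\ref{thm:oracle}, let $X\subset[-\kappa,\kappa]^p$ have at most $2n$ points. There are sets $V_0,\dots,V_{pN}$ of functions $X\to[-M,M]$ with
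\[
\log|V_k|\le C_1\{D\Lambda+k(\log p+\Lambda)\}
\]
such that every $m_\theta$ is within $3/n$, uniformly on $X$, of a member of $V_k$ for some $k\le\Psi(\Theta)$. The constant $C_1$ does not depend on $C_0$.
\end{lemma}

\begin{lemma}[Approximation]\label{lem:approx}
Fix $d,l,\cP,c$ and a cube in $\R^d$. For every $F\in\cH(d,l,\cP,c)$ and every integer $S\ge2$, some ReLU network of depth $O(1)$, width $O(S)$ and weights bounded by $S^{O(1)}$ is within $O(S^{-2\gamma(\cP)})$ of $F$ on the cube.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:oracle}}

\paragraph{Step I: Regress on the observed covariates.}
Let $\mu(x)=\EE[y\mid x]=\EE[g\mid x]$, $\xi=y-\mu(x)$ and $v_\theta=m_\theta-\mu$, so that $|v_\theta|\le2M$. Given $x$, the variable $\xi$ is centered and $|\xi|\le|\epsilon|+2M$. Hence there is a constant $0<a\le1/(8M^2)$ with
\begin{equation}\label{eq:mgf}
\EE[e^{2aw\xi}\mid x]\le e^{aw^2/4}\qquad\text{for all }w\in\R .
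\end{equation}
Minimizing \eqref{eq:est} is the same as minimizing
\[
\ell(\theta)=\sum_{i=1}^n\{v_\theta(x_i)^2-2\xi_iv_\theta(x_i)\}+n\lambda\Psi(\Theta).
\]

\paragraph{Step II: Bound one exponential moment.}
Put
\[
Z=\sup_\theta\Bigl\{\frac n4\|v_\theta\|^2+\frac n4\|v_\theta\|_n^2-\ell(\theta)\Bigr\},\qquad
Y=\frac6n\sum_{i=1}^n(2M+|\xi_i|).
\]
We claim that
\begin{equation}\label{eq:key}
\EE e^{a(Z-Y)}\le2e^{C_1D\Lambda}.
\end{equation}
Let $x_1',\dots,x_n'$ be fresh independent copies of $x$, and write
\[
A_i(v)=\tfrac14v(x_i')^2-\tfrac34v(x_i)^2+2\xi_iv(x_i).
\]
The expression in the definition of $Z$ is the mean of $\sum_iA_i(v_\theta)-n\lambda\Psi(\Theta)$ over the fresh sample. By Jensen's inequality,
\[
\EE e^{a(Z-Y)}\le\EE\sup_\theta\exp\Bigl(a\sum_iA_i(v_\theta)-an\lambda\Psi(\Theta)-aY\Bigr).
\]
Condition on the unordered pairs $\{x_i,x_i'\}$, and apply Lemma~\ref{lem:count} to their union. Replacing $m_\theta$ by its representative changes $\sum_iA_i$ by at most $Y$. The last supremum is therefore at most
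\[
\sum_ke^{-an\lambda k}\sum_{v\in V_k-\mu}\ \prod_{i=1}^ne^{aA_i(v)} .
\]
Under the conditioning, the sets $V_k$ are fixed and the $n$ factors are independent. In the $i$th factor, integrate over $\xi_i$ using \eqref{eq:mgf}, and then over the two equally likely orders of the pair. The result is at most
\[
\tfrac12\bigl(e^{\alpha-2\alpha'}+e^{\alpha'-2\alpha}\bigr),
\]
where $\alpha,\alpha'\in[0,1/8]$ are the values of $av^2/4$ on the pair. This is a convex function of $(\alpha,\alpha')$. Its values at the corners of the square are $1$, $e^{-1/8}$ and $(e^{1/8}+e^{-1/4})/2<1$, so it never exceeds $1$. The conditional mean of the supremum is thus at most $\sum_ke^{-an\lambda k}|V_k|$. For large $C_0$ we have $an\lambda\ge C_1(\log p+\Lambda)+\log2$, and \eqref{eq:key} follows by summing a geometric series.

\paragraph{Step III: Construct a comparator.}
Let $G_0$ attain $\delta_a$. Let the nonzero columns of $\Theta_0$ be the coordinate vectors indexed by $\cI$, divided by $\kappa$. Then $\Psi(\Theta_0)\le|\cI|$, and the selected inputs $x_j/\kappa$ are not clipped. The vector $(\hat z(x),s(x))$ is a linear function of the network inputs, with coefficients at most $1\vee\kappa\vee(1+c\sqrt r)/\nu\le T$. Compute its positive and negative parts in a first layer of $2d\le N$ units, and feed their differences to $G_0$. This gives a feasible $\theta_0$ with $m_{\theta_0}(x)=G_0(\hat z(x),s(x))$. Pointwise,
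\[
|m_{\theta_0}(x)-F(z,s(x))|\lesssim\sqrt{\delta_a}+\|\hat z(x)-z\|_2 .
\]
Indeed, if $\|\hat z(x)-z\|_2\le b$, then $\hat z(x)\in[-2b,2b]^{d-1}$ and we use the Lipschitz property of $F$. Otherwise we bound the left side by $2M$. By orthogonality and \eqref{eq:latent},
\begin{equation}\label{eq:comp}
\|v_{\theta_0}\|^2+\|g-\mu\|^2=\cE(m_{\theta_0})\lesssim\EE|g-F(z,s(x))|^2+\delta_a+\delta_f .
\end{equation}

\paragraph{Step IV: Conclude.}
Jensen's inequality gives $\EE e^{aY}\le\EE e^{6a(2M+|\xi|)}\lesssim1$. From \eqref{eq:mgf} and the inequality $e^w\le1+2w$ on $[0,1]$,
\[
\EE e^{a\ell(\theta_0)}\le e^{3an\|v_{\theta_0}\|^2+an\lambda|\cI|},\qquad
\EE e^{an\|g-\mu\|_n^2}\le e^{2an\|g-\mu\|^2}.
\]
Apply Markov's inequality to these three moments and to \eqref{eq:key}, each with failure probability $e^{-t}/4$. With probability at least $1-e^{-t}$,
\[
Z+\ell(\theta_0)+n\|g-\mu\|_n^2\lesssim n\cE(m_{\theta_0})+n\lambda|\cI|+D\Lambda+t .
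\]
On the other hand, $\frac n4(\|v_{\hat\theta}\|^2+\|v_{\hat\theta}\|_n^2)\le Z+\ell(\hat\theta)\le Z+\ell(\theta_0)$. Since $\hat m-g=v_{\hat\theta}+(\mu-g)$, we obtain
\[
\cE(\hat m)+\hat\cE(\hat m)\lesssim\cE(m_{\theta_0})+\lambda|\cI|+\frac{D\Lambda+t}n .
\]
If $\rb\le n$, then $\Lambda\lesssim L\log(TNn)$ and \eqref{eq:comp} finishes the proof. If $\rb>n$, then $\delta_s\ge1$ and the theorem is trivial, as both errors are at most $4M^2$. \qed

\subsection{Proof of Corollary \ref{cor:two}}

In the source stage, Theorem~\ref{thm:oracle} with $F=g^P$ gives $\cE^P(\hat s)\lesssim\Delta^P+t/n^P$. Condition on the source sample and apply the theorem to the target stage with $F=h$ and $s=\hat s$. By the Lipschitz property of $h$ and the density bound, its first term is at most a constant times
\[
\EE|\hat s(x^Q)-s^P(x^Q)|^2\le c\,\EE|\hat s(x^P)-s^P(x^P)|^2\le2c\{\cE^P(\hat s)+\delta_0\}.
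\]
Each application fails with probability at most $e^{-t}$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

The errors are bounded, so we may assume $\df\le1$. Condition~\ref{cond:hyper} implies the hypotheses of Theorem~\ref{thm:oracle} in both stages, for every $\cI\subset\cJ\cup\cJ^P$. Suppose that the function $F$ there is a hierarchical composition of effective smoothness at least $\Gamma$. Apply Lemma~\ref{lem:approx} with $S=\lceil2(n/\log n)^{1/(4\Gamma+2)}\rceil$. For large $c_1$ the resulting network can be padded to depth $L-1$ and width $N$, its weights are at most $T$, and clipping does not increase its error. Thus $\delta_a\lesssim S^{-4\Gamma}\le\rho(n,\Gamma)$. Since also $N^2\log n/n\lesssim\rho(n,\Gamma)$,
\begin{equation}\label{eq:Delta}
\Delta(F)\lesssim\rho(n,\Gamma)+\frac{|\cI|\log p}n+\df .
\end{equation}
For $n_+=n^P\vee n^Q$, the hypothesis on $\log p$ gives
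\begin{equation}\label{eq:pool}
\frac{\log p}{n_+}\lesssim\rho(n_+,\gamma^P)\le2\rho(n^P+n^Q,\gamma^P).
\end{equation}

\paragraph{Case 1: $n^P\ge n^Q$.}
By \eqref{eq:Delta} and \eqref{eq:pool}, $\Delta^P+\Delta^h\lesssim\cR$. Corollary~\ref{cor:two} gives the result, because $t/n^P\le t/n^Q$.

\paragraph{Case 2: $n^P<n^Q$.}
We use a function $F$ that ignores $\hat s$. Let $\Pi^P$ and $\hat z^P$ be the source versions of $\Pi$ and $\hat z$, with index set $\cJ^P$. The density bound and \eqref{eq:latent} give
\begin{equation}\label{eq:sP}
\EE|s^P(x^Q)-g^P(\hat z^P(x^Q))|^2\le c\,\EE|s^P(x^P)-g^P(\hat z^P(x^P))|^2\lesssim\delta_0+\df\lesssim\df .
\end{equation}
Put $A=\Pi^PB^Q$. Then $\Pi^Px^Q-Af^Q=\Pi^Pu^Q$ has mean square $O(\df)$ by \eqref{eq:factor}. Using the density bound again,
\[
\|A\|_F^2=\EE\|Af^Q\|_2^2\lesssim\EE\|\Pi^Px^Q\|_2^2+1\lesssim\EE\|\Pi^Px^P\|_2^2+1\lesssim1 .
\]
Take $\cI=\cJ\cup\cJ^P$ and
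\[
F(f,u_\cI)=h\Bigl(f,\ u_\cJ,\ g^P\bigl(Af,\ u_{\cJ^P}+(B^Q_{\cJ^P}-B^P_{\cJ^P}A)f\bigr)\Bigr).
\]
This function is composed of $h$, $g^P$ and linear maps with bounded coefficients. It is therefore bounded by $M$, Lipschitz with constant $O(1)$, and a hierarchical composition of effective smoothness $\gamma\wedge\gamma^P=\Gamma$. At $(f^Q,u^Q_\cI)$, the argument of $g^P$ is $\hat z^P(x^Q)$ with $\Pi^Px^Q$ replaced by $Af^Q$. Hence \eqref{eq:sP} gives $\EE|g^Q-F|^2\lesssim\df$.

Conditionally on the source sample, Theorem~\ref{thm:oracle} and \eqref{eq:Delta} now give, with probability at least $1-e^{-t}$,
\[
\cE^Q(\mFT)+\hat\cE^Q(\mFT)\lesssim\rho(n^Q,\gamma^P)+\rho(n^Q,\gamma)+\frac{\log p+t}{n^Q}+\df .
\]
By \eqref{eq:pool}, this is $O(\cR+t/n^Q)$. \qed

\section{Proofs of auxiliary results}\label{app:aux}

\subsection{Proof of Lemma \ref{lem:count}}

On $X$ the network inputs are bounded by $U=M\vee c\kappa$. By induction over the layers, all units are bounded by $U'=U(\rb+N+2)(2TN)^L$. Changing one weight by at most $\eta$, within $[-T,T]$, moves one pre-activation by at most $U'\eta$, and so moves the output by at most $(TN)^LU'\eta$. Changing each of the $N$ selected inputs by at most $\eta$ moves the output by at most $(TN)^{L+1}\eta$. Choose $\eta^{-1}=nDU'(TN)^{L+1}$, so that $\log(1/\eta)\lesssim\Lambda$.

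Given $\theta$, make three changes in turn.
\begin{enumerate}
\item Set to zero the entries of $\Theta$ of size at most $\tau$. This leaves $k\le\Psi(\Theta)$ entries and moves each selected input by at most $p\kappa\tau$.
\item Round each selected input down to the grid $-M+\eta\Z$.
\item Round the $D$ weights of $G$ toward zero to the grid $\eta\Z$, one at a time.
\end{enumerate}
By \eqref{eq:tuning} and the choice of $\eta$, each of the three changes moves the output by at most $1/n$. Let $V_k$ collect the functions on $X$ obtained in this way with $k$ surviving entries.

There are at most $(pN)^k$ choices for the positions of these entries. Given the positions, the rounded inputs are determined by which of the inequalities $(\Theta^\top x)_j\ge w$ hold, for $x\in X$, $j\in[N]$ and grid points $w\in(-M,M]$. These are at most $4nNM/\eta$ affine inequalities in $k$ unknowns. Therefore
\[
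|V_k|\le(pN)^k\,(4nNM/\eta+1)^k\,(2T/\eta+1)^D,
\]
and taking logarithms proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:approx}}

Call a function \emph{admissible} if, on its domain, it equals a network of depth $O(1)$, width $O(S)$ and weights bounded by $S^{O(1)}$. Admissibility is preserved by a bounded number of compositions, linear combinations with polynomially bounded coefficients, maxima and minima. Here we use $v=\sigma(v)-\sigma(-v)$ and $v\vee v'=v+\sigma(v'-v)$. A continuous piecewise linear function of one variable with $O(S)$ knots needs only one hidden layer, with $O(S)$ units.

\paragraph{Step I: Tables.}
Let $\varphi:[0,S^2]\to[0,1]$ be continuous and affine between consecutive integers. The fold $w(x)=\dist(x,2S\Z)$ maps each block $I_i=[(i-1)S,iS]$, $i\in[S]$, isometrically onto $[0,S]$. Thus $\varphi=\varphi_i\circ w$ on $I_i$, where $\varphi_i:[0,S]\to[0,1]$ is affine between consecutive integers. All the $\varphi_i$ are affine combinations of the same $S$ units $\sigma(\cdot-j)$, $0\le j<S$. Hence three layers of width $O(S)$ compute all the functions
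\[
\chi_i(x)=\sigma\bigl(\varphi_i(w(x))-2\dist(x,I_i)\bigr),\qquad i\in[S].
\]
Both $\varphi$ and $\varphi_i\circ w$ are $1$-Lipschitz and they agree on $I_i$. So $\chi_i\le\varphi$ everywhere, with equality on $I_i$. Also $\chi_i$ vanishes at distance at least $1/2$ from $I_i$, so the $\chi_i$ with indices of one parity have disjoint supports. It follows that
\[
\varphi=\max\Bigl\{\sum_{i\text{ odd}}\chi_i,\ \sum_{i\text{ even}}\chi_i\Bigr\}.
\]
Now rescale, and clip the argument. We find that the linear interpolant of any $O(S^2)$ bounded values at equally spaced knots, on $[0,1]$ or at $0,1,2,\dots$, is admissible when extended by constants.

\paragraph{Step II: Polynomials.}
On $[0,1]$ let $\zeta(x)=\dist(Sx,\Z)$ and $\psi(x)=x^2-S^{-2}\zeta(x)^2$. Where $j/S$ is the nearest grid point to $x$, we have $\psi(x)=2xj/S-j^2/S^2$. So $\zeta$ and $\psi$ are both piecewise linear with $O(S)$ knots. Iterating the identity $x^2=\psi(x)+S^{-2}\zeta(x)^2$ a fixed number $k$ of times gives an admissible function within $S^{-2k}$ of $x^2$. By rescaling and $4xy=|x+y|^2-|x-y|^2$, every fixed polynomial on a fixed cube is within $O(S^{-2k})$ of an admissible function.

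\paragraph{Step III: One smooth function.}
Let $\phi$ be a $(\beta,c)$-smooth function of $q$ variables. Affine functions are admissible, so assume $\beta<\infty$, and rescale the cube to $[0,1]^q$. Put $J=\lceil S^{2/q}\rceil$. For $e\in\{0,1,2\}$ define $\omega_e$ and $\pi_e$ on $[0,1]$ by linear interpolation of
\[
\omega_e(j/J)=\mathbf 1\{j\equiv e \bmod 3\},\qquad \pi_e(j/J)=j'/J,
\]
where $j'$ is the member of $\{j-1,j,j+1\}$ congruent to $e$ modulo $3$. These functions are admissible by Step I, and $\omega_0+\omega_1+\omega_2=1$. Wherever $\omega_e(x)>0$, the value $\pi_e(x)$ is a grid point of $[0,1]$ within $1/J$ of $x$.

The linear map $x\mapsto\sum_iJ(J+1)^{i-1}x_i$ numbers the $O(S^2)$ points of the grid $\{0,1/J,\dots,1\}^q$ consecutively. So for each multi-index $\alpha$ with $|\alpha|<\beta$, Step I gives a bounded admissible function $a_\alpha$ equal to $\partial^\alpha\phi/\alpha!$ on the grid. For $e\in\{0,1,2\}^q$ write $\pi_e(x)=(\pi_{e_i}(x_i))_{i\le q}$, and consider
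\[
\sum_{e\in\{0,1,2\}^q}\ \Bigl(\prod_{i=1}^q\omega_{e_i}(x_i)\Bigr)\sum_{|\alpha|<\beta}a_\alpha(\pi_e(x))\,(x-\pi_e(x))^\alpha .
\]
This is a convex combination of Taylor polynomials of $\phi$ at points within $1/J$ of $x$ in each coordinate. It is therefore within $O(J^{-\beta})=O(S^{-2\beta/q})$ of $\phi(x)$. It is also a fixed polynomial in a bounded number of bounded admissible functions. Step II with $k\ge\beta/q$ replaces it by an admissible function with an error of the same order.

\paragraph{Step IV: Compositions.}
We use induction on $l$, the case $l=0$ being trivial. Let $F=\phi(F_1,\dots,F_q)$, and let $G_i$ be admissible approximants of the $F_i$. The vectors $(F_i)$ and $(G_i)$ take values in a fixed cube. On that cube $\phi$ is Lipschitz with constant $O(1)$, because $\beta\ge1$, and Step III provides an admissible approximant $G$ of $\phi$. Then
\[
|G(G_1,\dots,G_q)-F|\lesssim\sup|G-\phi|+\max_i|G_i-F_i|\lesssim S^{-2\gamma(\cP)},
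\]
which completes the induction. \qed

\end{document}
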